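\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\hC}{\widehat C}
\newcommand{\hP}{\widehat P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\oP}{o_{\mathbb P}(1)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Exact Thresholds for Sequential Feature Recovery\\ in a Hierarchical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

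\begin{document}
\maketitle

\begin{abstract}
We determine when, and how accurately, a layer-wise spectral method finds each latent feature of the hierarchical power-law model of Wortsman Zurich, Tabanelli, Dandi, Krzakala and Loureiro. The features are random Hermite polynomials of degree $q\ge2$ in dimension $d$. Their recovery thresholds had been located up to a factor $d^\delta$, and nonlinear readouts had been treated only for power-law exponents $\gamma<1/2$. We prove that the squared overlap with the $k$-th feature is $(1-n_k/n)_++o(1)$, where $n$ is the sample size and $n_k$ is explicit. This holds for nonlinear readouts at every $\gamma>0$, for the estimated subspace and for individual eigenvectors, once $n/d^q$ exceeds all powers of $\log d$. It applies to features of weight above $1/d$ and, for individual eigenvectors, of index below $d^{q/2}$. We show that neither scale can be improved. Summing the overlaps gives the scaling law of the representation error with its exact prefactor.
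\end{abstract}

\section{Introduction}

How many samples does a learner need before a given feature becomes visible to it? This question underlies one explanation of neural scaling laws: features are acquired one after another, and the learning curve adds up their transitions \citep{defilippis,nguyen}. \citet{source} developed this explanation in a model with depth. The target is built from $d^\varepsilon$ polynomial features of degree $q$, with weights $|\lambda_k|\propto k^{-\gamma}$, and the learner diagonalizes a label-weighted moment matrix $\hC$.

Their main result, Theorem 3.1, states that the $k$-th feature is recovered when $n\gg d^q/\lambda_k^2$ and is missed when $n\asymp d^{q-\delta}/\lambda_k^2$. It assumes $\varepsilon<q/2$, and it allows a nonlinear readout only if $\gamma<1/2$. Thus the transition itself is not described. Moreover, nonlinear readouts are excluded from the range $\gamma>1/2$, which is where the error decays as a nontrivial power of $n$.

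This paper computes the transition. The obstacles are that Hermite features are not Gaussian, that the noise in $\hC$ depends on the signal through the labels, and that the spikes are numerous and closely spaced. Our main idea is to use the randomness of the teacher. For a fixed input, the latent features are exactly Gaussian as functions of the teacher's weights. A chaos expansion in these weights handles the nonlinear readout without any Gaussian approximation, and exchanging two teacher directions separates neighboring spikes.

The \textbf{main contributions} are the following.
\begin{itemize}
\item We find the exact threshold and the limiting overlap of the estimated subspace with each feature, for nonlinear readouts, all $\gamma>0$ and all $\varepsilon<q$ (Theorem~\ref{thm:sub}).
\item We prove that a single, identified eigenvector carries this overlap (Theorem~\ref{thm:ind}).
\item We show that our conditions on the weight and the index are optimal up to factors $d^{o(1)}$ (Theorem~\ref{thm:lim}). In particular, the earlier overlap estimate needs a lower bound on the weight.
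\item We derive the scaling law of the representation error with its constant (Corollary~\ref{cor:rate}).
\end{itemize}

\section{Setting}

Fix an integer $q\ge2$ and reals $0<\varepsilon<q$, $\gamma>0$. Let $D=\binom{d+q-1}{q}$ and $d_1=\lfloor d^\varepsilon\rfloor$.\footnote{\textbf{Notation.} Limits are taken as $d\to\infty$. We write $a\lll b$ if $(a/b)\log^Kd\to0$ for every fixed $K$; a gap of $d^\delta$ is more than enough. Constants $c,C>0$ do not depend on $d$ and may change between lines. For matrices, $\|\cdot\|$ is the operator norm, $s_j(\cdot)$ is the $j$-th largest singular value, and $\tr=D^{-1}\Tr$.} Let $F=F(x)\in\R^D$ list the orthonormal Hermite polynomials of degree $q$ on $\R^d$. We observe $n$ independent pairs $(x_\mu,y_\mu)$, where $x_\mu\sim\mathcal N(0,\Id_d)$ and the label is computed in three stages.
\begin{itemize}
\item \textbf{First layer.} Draw independent $A_1,\dots,A_{d_1}\sim\mathcal N(0,\Id_D/D)$.\footnote{\citet{source} write the variance as $d^{-q}$ and use $\|A_i\|\to1$ in their analysis. The variance $1/D$ is the one that gives this normalization.} The latent features are $h_i=\langle A_i,F\rangle$, and their directions are $u_i=A_i/\|A_i\|$.
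\item \textbf{Second layer.} Let $\lambda_i=Z_\gamma z_ii^{-\gamma}$, with independent uniform signs $z_i$ and $Z_\gamma>0$ such that $\sum_i\lambda_i^2=1$. For $w\in\R^{d_1}$, put $S_w(h)=2^{-1/2}\sum_iw_i(h_i^2-1)$.
\item \textbf{Output.} The label is $y=g(S_\lambda(h))$, for a fixed readout $g:\R\to\R$.
\end{itemize}
With probability tending to one, $|\sum_i\lambda_i|\le\log d$. Except in Theorem~\ref{thm:lim}, we fix arbitrary signs with this property.

\subsection{The spectral algorithm}

\begin{definition}[\citealp{tabanelli,source}]
Let $\cH=(FF^\top-\Id)/\sqrt2$ and
\[
\hC=\frac1n\sum_{\mu=1}^ny_\mu\cH_\mu ,
\]
where the subscript $\mu$ means evaluation at $x_\mu$. The estimator returns orthonormal eigenvectors for the $d_1$ eigenvalues of $\hC$ of largest modulus. We write $\hP$ for the orthogonal projector onto their span.
\end{definition}

Its performance is described by a few Gaussian integrals. With $\xi\sim\mathcal N(0,\Id_{d_1})$ and $S=S_\lambda(\xi)$, set
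\begin{equation}\label{eq:par}
\theta_k=\lambda_k\E[g'(S)\xi_k^2],\qquad \nu=\E g'(S),\qquad \kappa^2=\E g(S)^2,\qquad
\sigma^2=\frac{\kappa^2D}{2n},\qquad n_k=\frac{\kappa^2D}{2\theta_k^2}.
\end{equation}
Here $\theta_k$ is the size of the $k$-th spike, $2\sigma$ is the radius of the bulk, and $n_k/n=\sigma^2/\theta_k^2$. For the identity readout, $n_k=Dk^{2\gamma}/(2Z_\gamma^2)$.

Eigenvectors are matched to features by rank. If $\theta_k>0$ is the $r$-th largest of the $\theta_j$, let $\widehat u_k$ be a unit eigenvector for the $r$-th largest eigenvalue of $\hC$. If $\theta_k<0$, count from the smallest instead.

\subsection{Further related work}

\paragraph{Hierarchical models.}
\citet{wang} learn targets with one polynomial feature by means of an approximate Stein lemma, of which Lemma~\ref{lem:pop} can be seen as a second-order analogue. The estimator above is due to \citet{tabanelli}. They control the compression of $\hC$ to the teacher subspace for $\varepsilon<1/3$ and conjecture recovery by the empirical eigenvectors. \citet{dandi} study a random-feature version. Our starting point is \citet{source}, who also use Wiener chaos and resolvents. Their resolvent expansion is of first order in the noise, whereas at the threshold the noise is as large as the spike.

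\paragraph{Spectral methods and scaling laws.}
For Gaussian features ($q=1$), a fixed number of directions and $n\asymp d$, exact thresholds are known \citep{lu,mondelli,kovacevic,krzakala}. In that regime \citet{defilippis} obtain the exponent of Corollary~\ref{cor:rate}, for a similar weighted error. \citet{nguyen} predict Bayes-optimal transitions in wide networks by heuristically leaving out one feature. We use the same operation on the matrix $\hC$.

\paragraph{Spiked random matrices.}
The transition we find is of the type discovered by \citet{bbp}. The finite-dimensional equation for outliers and the use of an isotropic spike follow \citet{bgn}. The description through spectral measures follows \citet{noiry}, and \citet{huang} treats perturbations of growing rank. We locate the edge of the bulk with the inequalities of \citet{bbvh} and \citet{bvh}.

\paragraph{Polynomial features.}
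\citet{fan} and \citet{ma} prove local laws for sample covariance matrices with dependent coordinates. Our matrix has in addition signed weights that depend on the features. \citet{wen} exhibit failures of Gaussian equivalence for random features, and Theorem~\ref{thm:lim}(i) is another non-Gaussian effect.

\section{Main Theorems}

We require that the spikes neither vanish nor collide.

\begin{assumption}\label{ass}
The readout $g$ is $C^3$ and $g'''$ has polynomial growth. For some $c>0$, all large $d$ and all $i\ne j$,
\[
|\theta_i|\ge c|\lambda_i|,\qquad |\theta_i-\theta_j|\ge c|\lambda_i-\lambda_j| .
\]
\end{assumption}

\begin{lemma}\label{lem:read}
Let $g$ be $C^3$ with $g'''$ of polynomial growth. Assumption~\ref{ass} holds
\begin{enumerate}
\item[(a)] if $\gamma\le1/2$ and $\E g'(\xi_1)\ne0$, that is, if $g$ has information exponent one;
\item[(b)] for every $\gamma$ if $g'>0$, for instance for the identity and for $\tanh$;
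\item[(c)] for the readout $s\mapsto g(s)+ts$ and all but countably many $t\in\R$, if $\gamma>1/2$ and $(z_i)_{i\ge1}$ is fixed.
\end{enumerate}
\end{lemma}

Unless stated otherwise, Assumption~\ref{ass} is in force, $k=k(d)\le d_1$ is deterministic, and
\begin{equation}\label{eq:n}
D\lll n\le d^{C_0}\qquad\text{for an arbitrary fixed }C_0 .
\end{equation}

\subsection{Recovery of the First Layer}

\begin{theorem}[Exact threshold]\label{thm:sub}
Suppose that $\max(|\lambda_k|,\sqrt{D/n})\ggg1/d$. Then
\[
\|\hP u_k\|^2=\Big(1-\frac{n_k}{n}\Big)_++\oP .
\]
If $\limsup n/n_k\le1$, the maximum of $\langle v,u_k\rangle^2$ over all unit eigenvectors $v$ of $\hC$ is $\oP$.
\end{theorem}

\begin{theorem}[Individual eigenvectors]\label{thm:ind}
Suppose that $|\lambda_k|\ggg1/d$ and $k\lll\sqrt D$. Then
\[
\langle\widehat u_k,u_k\rangle^2=\Big(1-\frac{n_k}{n}\Big)_++\oP .
\]
Suppose also that $\liminf n/n_k>1$. Then the eigenvalue of $\widehat u_k$ is $\theta_k(1+n_k/n+\oP)$. With probability tending to one it is simple, $\hP\widehat u_k=\widehat u_k$, and
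\begin{equation}\label{eq:rate}
1-\langle\widehat u_k,u_k\rangle^2\le C\,\frac{n_k}{n}+\Big(\frac1{d^2\lambda_k^2}+\frac{k^2}{D}\Big)\log^Cd .
\end{equation}
\end{theorem}

Appendix~\ref{app:out} contains the full proofs. We first outline them.

\begin{proof}[Sketch of the proof]
Write $\hC=\sum_j\theta_jA_jA_j^\top+W$. A chaos expansion in the teacher shows that the population part of $W$ has norm $1/d$, up to logarithms. The rest of $W$ has a semicircular bulk of radius $2\sigma$. Although $W$ depends on the teacher, changing a weight by $t$ changes $W$ by only $o(|t|)$. Setting $\lambda_k$ to zero makes $W$ independent of the isotropic vector $A_k$, and this gives Theorem~\ref{thm:sub}.

For Theorem~\ref{thm:ind} we must resolve relative gaps of order $1/k$. We remove the spikes comparable to $\theta_k$ and consider the entries $A_i^\top GA_j$ of the remaining resolvent $G$. Sign symmetry and concentration make the off-diagonal entries of order $D^{-1/2}$. We do not compute the diagonal entries to precision $1/k$. It is enough to compare them with each other, which we do by exchanging $A_j$ and $A_k$.
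\end{proof}

\begin{remark}
For $\gamma>1/2$, Theorem~\ref{thm:ind} covers $k\lll\min(d^{1/\gamma},d^{q/2})$. For $\gamma\le1/2$, all features are covered by Theorem~\ref{thm:sub} when $\varepsilon<2$, and by Theorem~\ref{thm:ind} when also $\varepsilon<q/2$. The proof of Theorem~\ref{thm:sub} does not use the power law. It applies to any unit vector $\lambda$ with $|\sum_i\lambda_i|\le\log d$ for which Assumption~\ref{ass} holds.
\end{remark}

\subsection{Limits of Recovery}

\begin{theorem}[Optimality of the range]\label{thm:lim}
Let the signs $z_i$ be random.
\begin{enumerate}
\item[(i)] Let $g$ be the identity, $d^{-3/2}\lll|\lambda_k|\lll1/d$ and $n_k\lll n\le d^{C_0}$. There is $c>0$ such that, for large $d$ and with probability at least $c$, every eigenvector $v$ returned by the estimator has $\langle v,u_k\rangle^2\le1-c$.
\item[(ii)] Let $k/\sqrt D\to\infty$. For every readout, every sample size and every unit vector $v$ computed from the data, $\E\langle v,u_k\rangle^2\to0$.
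\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) applies to $\varepsilon=0.9$, $\gamma=2$, $k=\lfloor d^{0.6}\rfloor$ and any $q\ge2$. These parameters are allowed in Theorem 3.1 of \citet{source}. Its overlap estimate $1-O(n_k/n)$ therefore fails without a further condition on $\lambda_k$. The cause is a bias of order $1/d$ in the population matrix, which more data does not remove.
\end{remark}

\subsection{Rates for the Representation Error}

Let $\mathcal E(n)=\sum_k\lambda_k^2\,\|(\Id-\hP)u_k\|^2$ be the weighted mass of the teacher outside the learned subspace, and set
\[
\ell^2=\frac{\kappa^2D}{2\nu^2n},\qquad k_*=(Z_\gamma/\ell)^{1/\gamma}.
\]

\begin{corollary}\label{cor:rate}
If $D\lll n\lll Dd^2$ and $k_*\le d_1$, then $\mathcal E(n)=(1+\oP)\sum_k\min(\lambda_k^2,\ell^2)$. In particular, if $\gamma>1/2$ and $k_*=o(d_1)$, then
\[
\mathcal E(n)=(1+\oP)\,\frac{2\gamma}{2\gamma-1}\,Z_\gamma^{1/\gamma}\Big(\frac{\kappa^2D}{2\nu^2n}\Big)^{1-\frac1{2\gamma}} .
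\]
If $\gamma<1/2$, then $\mathcal E(n)=1-2\gamma(k_*/d_1)^{1-2\gamma}+\oP$.
\end{corollary}

For $\gamma>1/2$, the features below threshold thus account for a fraction $1/(2\gamma)$ of the error. The rest comes from features that are detected but imperfectly estimated.

\section{Discussion and Future Directions}

In the range we cover, every feature follows the same overlap curve $(1-n_k/n)_+$, and the readout affects only the constant in $n_k$. Two questions remain open. First, \eqref{eq:n} excludes sample sizes within logarithmic factors of $D$. For $\gamma>1/2$ the very first features appear in that window, so we obtain their rate \eqref{eq:rate} but not their transition. Second, \citet{source} conjecture the exponent of Corollary~\ref{cor:rate} for the prediction error with a nonlinear readout and $\gamma>1/2$. We prove it for the representation error only. The prediction error also depends on how the second layer is fitted.

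\appendix

\section{Preliminary Results}

Throughout the appendices,
\[
L=\log d,\qquad \omega=\sqrt{D/n}+1/d,\qquad \rho=\|F\|^2/D,\qquad Y=\|x\|^2-d .
\]
Note that $\omega\lll1$ and $D^{-1/2}\le C/d$. We write $\E_x$ for expectation over the inputs, $\E_A$ for expectation over $A=[A_1,\dots,A_{d_1}]$, and $L^2_x$, $L^2_A$ for the associated spaces. Gaussian integration by parts gives $\theta_i=2^{-1/2}\E[g(S)(\xi_i^2-1)]$. Hence $\kappa^2\ge\sum_i\theta_i^2$ by Bessel's inequality. Since each moment of $S$ is bounded, Assumption~\ref{ass} yields $|\theta_i|\asymp|\lambda_i|$ and $\sigma\asymp\sqrt{D/n}$.

\subsection{Concentration}

For deterministic $a$, write $X\prec a$ or $X=O_\prec(a)$ if for every $K$ there is $C$ such that $(\E|X|^p)^{1/p}\le aL^C$ for $p=L^K$ and large $d$. For matrices, $|X|$ means the operator norm. All such bounds below are uniform in indices and parameters. An event is \emph{overwhelming} if, for every $K$, its complement has probability at most $\exp(-L^K)$ for large $d$. The following rules come from the H\"older and Markov inequalities, and we use them freely.
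\begin{itemize}
\item The relation $\prec$ is preserved by products, conditional expectations and maxima of $d^{O(1)}$ variables.
\item If $X\prec a$, then $|X|\le aL^C$ with probability tending to one. If also $a\lll b$, then $|X|\le b$ on an overwhelming event.
\item If $X1_\Omega\prec a$ for an overwhelming $\Omega$, and $X\prec d^Ca$, then $X\prec a$.
\end{itemize}
By hypercontractivity, a Gaussian polynomial $X$ of bounded degree satisfies $\|X\|_{L^p}\le p^C\|X\|_{L^2}$. The standard bounds for Gaussian matrices give $\|A^\top A-\Id\|\prec\sqrt{d_1/D}$. We include in every overwhelming event the fact that the singular values of $A$ lie in $[1/2,2]$.

We use three published inequalities. First, if $\Phi$ is a locally Lipschitz function of a vector with law $\mathcal N(0,\Id/D)$ and $p\ge2$, then \citep{pisier}
\begin{equation}\label{eq:pisier}
\|\Phi-\E\Phi\|_{L^p}\le C\sqrt{p/D}\;\big\|\,\|\nabla\Phi\|\,\big\|_{L^p}.
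\end{equation}
Next, let $X=\sum_iX_i$ be a sum of independent centered real symmetric $D\times D$ matrices, and let $\varsigma^2=\|\E X^2\|$. For $p\ge2\log D$, Theorem A.1 of \citet{cgt} and symmetrization give
\begin{equation}\label{eq:ros}
\big\|\,\|X\|\,\big\|_{L^p}\le C\sqrt p\,\varsigma+Cp\,\big\|\max_i\|X_i\|\big\|_{L^p}.
\end{equation}
Finally, suppose that $\|X_i\|\le R$ almost surely, and let $v^2=\sup_{\|M\|_F=1}\Var\langle M,X\rangle$. By the sharp matrix concentration theorem of \citet[Section 2.3.2]{bvh}, together with the bounds $\|X_{\rm free}\|\le2\varsigma$ and $\sigma_*(X)\le v$ recalled in that paper,
\begin{equation}\label{eq:bvh}
\|X\|\le2\varsigma+C\big(\sqrt{v\varsigma}\,\log^{3/4}D+v\sqrt t+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big)
\end{equation}
with probability at least $1-2De^{-t}$, for every $t\ge0$.

\subsection{Hermite features}

Identify $v\in\R^D$ isometrically with a symmetric $q$-tensor, so that $\psi_v:=\langle v,F\rangle=\langle v,\He_q(x)\rangle$ for the normalized Hermite tensor $\He_q$. Writing $\otimes_r$ for contraction over $r$ indices, the product formula \citep{pt} reads
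\begin{equation}\label{eq:prod}
\psi_v\psi_{v'}=\langle v,v'\rangle+\sum_{r=0}^{q-1}c_{q,r}\langle v\otimes_rv',\He_{2q-2r}\rangle ,
\end{equation}
with constants depending only on $q$ and $r$.

\begin{lemma}\label{lem:her}
The following bounds hold.
\begin{enumerate}
\item[(i)] $Y\prec\sqrt d$ and $\rho=1+qY/d+O_\prec(1/d)$.
\item[(ii)] $\Var(F^\top MF)\le Cd^{q-1}\|M\|_F^2$ for every deterministic matrix $M$.
\item[(iii)] $\|\E_x[\varphi\cH]\|+\|\E_x[\varphi FF^\top]\|\le C\|\varphi\|_{L^2_x}$ for every function $\varphi$.
\item[(iv)] Let $\alpha_i$ be the largest operator norm of the $d^r\times d^{q-r}$ flattenings of $A_i$, for $1\le r<q$. Then $\|\alpha_i\|_{L^p}\le C\sqrt{p/d}$, and $\|A_i\otimes_rv\|_F\le\alpha_i\|v\|$ for these $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E Y^2=2d$. By Mehler's formula, $\|F\|^2$ is the coefficient of $t^q$ in $(1-t^2)^{-d/2}\exp(t\|x\|^2/(1+t))$. This coefficient is $\|x\|^{2q}/q!$ plus a polynomial of total degree at most $q-1$ in $(\|x\|^2,d)$. Hence $\rho=(1+Y/d)^q+O_\prec(1/d)$.

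(ii) By \eqref{eq:prod} and linearity, $F^\top MF-\Tr M=\sum_{r<q}c_{q,r}\langle\Tr_rM,\He_{2q-2r}\rangle$, where $\Tr_r$ is the partial trace over $r$ tensor factors. Cauchy--Schwarz gives $\|\Tr_rM\|_F^2\le d^r\|M\|_F^2$.

(iii) Test against a unit vector $v$ and use $\E\psi_v^4\le C$.

(iv) The tensor $\sqrt DA_i$ has the law of the symmetrization of a tensor with independent standard entries. Each flattening of the latter has operator norm at most $C(d^{(q-1)/2}+\sqrt p)$ in $L^p$. A contraction is the matrix product of two flattenings.
\end{proof}

\section{Detection of Outliers}\label{app:out}

\subsection{The population matrix}

We will need to vary the weights. Call $w\in\R^{d_1}$ \emph{admissible} if $\|w\|\le4$ and $|\sum_iw_i|\le2L$. For $f\in C^3$ with $f'''$ of polynomial growth, let
\[
\theta_i(f,w)=w_i\E[f'(S_w(\xi))\xi_i^2]=2^{-1/2}\E[f(S_w(\xi))(\xi_i^2-1)].
\]
Then $|\theta_i(f,w)|\le C|w_i|$ and $\theta_i=\theta_i(g,\lambda)$.

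\begin{lemma}\label{lem:pop}
For such $f$, uniformly over admissible $w$,
\[
\E_x[f(S_w(h))\cH]=\sum_i\theta_i(f,w)A_iA_i^\top+O_\prec(1/d),\qquad
\E_xf(S_w(h))=\E f(S_w(\xi))+O_\prec(d^{-1/2}).
\]
\end{lemma}

The proof is in Appendix~\ref{app:chaos}. Define
\[
W(w)=\frac1n\sum_\mu g(S_w(h_\mu))\cH_\mu-\sum_i\theta_i(g,w)A_iA_i^\top,\qquad V_I=\sum_{i\in I}\theta_iA_iA_i^\top .
\]
Abbreviate $V=V_{\{1,\dots,d_1\}}$, $W=W(\lambda)$, $B=\E_xW$ and $N=W-B$. Thus $\hC=V+B+N$ and $\|B\|\prec1/d$. Since $\langle A_i,A_k\rangle-\delta_{ik}\prec D^{-1/2}$ and $\sum_i\theta_i^2\le C$, we also have
\begin{equation}\label{eq:orth}
\|(V-\theta_k)u_k\|\prec D^{-1/2},\qquad \|V_Iu_k\|\prec D^{-1/2}\quad\text{if }k\notin I .
\end{equation}

\subsection{The bulk}

Let $\widehat\Sigma=n^{-1}\sum_\mu F_\mu F_\mu^\top$ and $I_0=\{i:|\lambda_i|>\sqrt\omega\}$. The noise can have larger variance along the strong directions $A_i$, $i\in I_0$, so we treat them separately when locating the edge.

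\begin{lemma}\label{lem:bulk}
The following statements hold.
\begin{enumerate}
\item[(i)] $\|\widehat\Sigma\|\prec1$, $\|N\|\prec\sigma$, and $\|W(w)\|\prec\omega$ uniformly over admissible $w$.
\item[(ii)] On an overwhelming event, $\|W\|\le C\sigma+\|B\|$ and
\[
s_{|I|+1}(W+V_I)\le(2+o(1))\sigma+2\|B\|\qquad\text{for all }I\supseteq I_0 .
\]
\item[(iii)] If $\sigma\ggg1/d$, the empirical spectral distribution of $\hC/\sigma$ converges in probability to the semicircle law on $[-2,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $2\cH^2=(D\rho-2)FF^\top+\Id$. For $\varphi=g(S_w(h))$ or $\varphi=1$ we have $\varphi\prec1$, by \eqref{eq:S}. Hence $\|\E_x[\varphi^2\cH^2]\|\prec D$ by Lemma~\ref{lem:her}(iii), and $\max_\mu\|\varphi_\mu\cH_\mu\|\prec D$. Conditionally on $A$, \eqref{eq:ros} bounds the fluctuation of $n^{-1}\sum_\mu\varphi_\mu\cH_\mu$ by $O_\prec(\sqrt{D/n})$. Lemma~\ref{lem:pop} controls its mean.

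(ii) Let $\Pi$ be either $\Id$ or the projector $\Pi_0$ onto the orthogonal complement of $U=\mathrm{span}(A_i:i\in I_0)$. The event $\mathcal T=\{|y|\le\omega^{-1/10},\ \rho\le2\}$ is overwhelming. Therefore, on an overwhelming event,
\[
\Pi N\Pi=\sum_\mu X_\mu+O(1/n),\qquad X_\mu=n^{-1}\Pi\big(y_\mu1_{\mathcal T_\mu}\cH_\mu-\E_x[y1_{\mathcal T}\cH]\big)\Pi .
\]
We apply \eqref{eq:bvh} conditionally on $A$. We may take $R=C\omega^{-1/10}D/n\le C\omega^{9/10}\sigma$. Lemma~\ref{lem:her}(ii) gives $v^2\le C\omega^{-1/5}d^{q-1}/n\le C\omega^{4/5}\sigma^2$. Moreover, $\varsigma^2\le n^{-1}\|\Pi\E_x[y^2\cH^2]\Pi\|$. By Lemma~\ref{lem:her}(i),(iii) and Lemma~\ref{lem:pop} with $f=g^2$,
\[
\frac2D\E_x[y^2\cH^2]=\E_x[y^2FF^\top]+O_\prec(d^{-1/2})
=\kappa^2\Id+\sqrt2\sum_i\theta_i(g^2,\lambda)A_iA_i^\top+O_\prec(d^{-1/2}).
\]
On an overwhelming event the sum has norm at most $C$, and its compression by $\Pi_0$ has norm at most $C\sqrt\omega$. Taking $t=\omega^{-1/10}$ in \eqref{eq:bvh}, we obtain $\|N\|\le C\sigma$ and $\|\Pi_0N\Pi_0\|\le(2+o(1))\sigma$ on an overwhelming event.

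Now write $W+V_{I_0}$ in blocks along $U\oplus U^\perp$. The inverse of the $U$-block has norm at most $C\omega^{-1/2}$, because the nonzero singular values of $V_{I_0}$ are at least $c\sqrt\omega$ and $\|W\|\le\omega^{3/4}$ on an overwhelming event. The Schur complement of this block therefore has norm at most
\[
\|\Pi_0W\Pi_0\|+C\omega^{-1/2}\|W\|^2\le(2+o(1))\sigma+2\|B\| .
\]
Extended by zero, it differs from $W+V_{I_0}$ by a matrix of rank $|I_0|$. Hence it differs from $W+V_I$ by a matrix of rank at most $|I|$.

(iii) Fix $\zeta$ with $\mathrm{Im}\,\zeta>0$. Now let $X_\mu=y_\mu(F_\mu F_\mu^\top-\Id)/(\kappa\sqrt{nD})$, so that $\hC/\sigma=\sum_\mu X_\mu$. The nuclear norm of $X_\mu$ is $O_\prec(\sqrt{D/n})$. Let $G=(\zeta-\hC/\sigma)^{-1}$, let $G_1$ be the same resolvent without $X_1$, and put $\bar m=\E_x\tr G$. The resolvent identity gives
\[
\zeta\bar m-1=n\,\E_x\tr\big(X_1G_1+(X_1G_1)^2+(X_1G_1)^2X_1G\big).
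\]
The first term is at most $C\|V+B\|_F/(\sigma\sqrt D)\prec1/(d\sigma)$ in modulus. The third is $O_\prec(\sqrt{D/n})$. For the second, Lemma~\ref{lem:her}(ii) gives
\[
n\tr(X_1G_1)^2=\frac{y_1^2}{\kappa^2D^2}\big[(F_1^\top G_1F_1)^2-2F_1^\top G_1^2F_1+\Tr G_1^2\big]
=\frac{y_1^2}{\kappa^2}(\tr G_1)^2+O_\prec(d^{-1/2}).
\]
Given $A$, the label $y_1$ is independent of $G_1$, and $\E_xy_1^2=\kappa^2+\oP$ by Lemma~\ref{lem:pop}. Since $\tr G-\tr G_1\prec(nD)^{-1/2}$, the Efron--Stein inequality bounds the conditional variance of $\tr G$ by $O_\prec(1/D)$. Thus $\zeta\bar m-1=\bar m^2+\oP$. As $\mathrm{Im}\,\bar m<0$, it follows that $\tr G$ converges to the root $\mathfrak m(\zeta)$ of $\mathfrak m+1/\mathfrak m=\zeta$ in the lower half-plane. This is the Stieltjes transform of the semicircle law.
\end{proof}

\subsection{Removing or exchanging a feature}

\begin{lemma}\label{lem:lip}
Let $e$ be $e_i$ or $e_i-e_j$, where $(e_i)$ is the standard basis of $\R^{d_1}$. For $|t|\le2$,
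\[
\|W(\lambda+te)-W(\lambda)\|\prec|t|\sqrt\omega .
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=W(\lambda+te)$. These weights are admissible, so $\|\Phi(t)\|\prec\omega$. This settles the case $|t|\ge\sqrt\omega$. With $w=\lambda+te$,
\[
\|\Phi''(t)\|\le(\|\widehat\Sigma\|+1)\max_\mu|g''(S_w(h_\mu))|S_e(h_\mu)^2
+\|A\|^2\max_l\big|\E[g''(S_w(\xi))S_e(\xi)^2(\xi_l^2-1)]\big| .
\]
Since $S_w=S_\lambda+tS_e$, we get $Q:=\sup_{|t|\le2}\|\Phi''(t)\|\prec1$. For $|t|\le\sqrt\omega$, Taylor's formula at $t$ and at $\sqrt\omega$ gives
\[
\|\Phi(t)-\Phi(0)\|\le\frac{|t|}{\sqrt\omega}\|\Phi(\sqrt\omega)-\Phi(0)\|+|t|\sqrt\omega\,Q\prec|t|\sqrt\omega. \qedhere
\]
\end{proof}

The \emph{spectral measure} of a symmetric matrix at a unit vector $u$ gives each eigenvalue the squared norm of the projection of $u$ on its eigenspace.

\begin{lemma}\label{lem:loo}
Let $a\ge c|\lambda_k|$ and $b\in\R$ be deterministic, and fix $\zeta$ with $\mathrm{Im}\,\zeta>0$. Put $\mathcal R(M)=(\zeta-(M-b)/a)^{-1}$ and $m=\tr\mathcal R(\hC)$. For every deterministic set $J\ni k$,
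\[
u_k^\top\mathcal R(\hC-V_J)u_k=m+\oP,\qquad
(1-\theta_km/a)\,u_k^\top\mathcal R(\hC)u_k=m+\oP .
\]
\end{lemma}

\begin{proof}
The matrix $M=W(\lambda-\lambda_ke_k)+V_{J^c}$ does not depend on $A_k$. As $u_k$ is uniform on the sphere, $u_k^\top\mathcal R(M)u_k$ has conditional mean $\tr\mathcal R(M)$ and conditional variance $O(1/D)$. By Lemma~\ref{lem:lip}, $\|M-(\hC-V_J)\|/a=\oP$. Adding $V_J$, of rank at most $d_1$, changes $\tr\mathcal R$ by $O(d_1/D)$. This proves the first claim. The second follows by taking $J=\{k\}$ and using the resolvent identity for the rank-one matrix $V_{\{k\}}$.
\end{proof}

\subsection{Analysis of Outliers: the Estimated Subspace}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We have $\|\hC(\Id-\hP)\|=s_{d_1+1}(\hC)\le\|W\|$. Apply $\Id-\hP$ to $\theta_ku_k=\hC u_k-Wu_k-(V-\theta_k)u_k$. By \eqref{eq:orth} and Lemma~\ref{lem:bulk}(ii), with probability tending to one,
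\begin{equation}\label{eq:crude}
\max_k|\theta_k|\,\|(\Id-\hP)u_k\|\le C\sigma+L^C/d .
\end{equation}
It suffices to treat subsequences along which $\theta_k/\sigma\to\tau\in[-\infty,\infty]$, so that $n_k/n\to\tau^{-2}$. If $\tau$ is infinite, then $|\lambda_k|\ggg1/d$, and \eqref{eq:crude} proves the theorem.

If $\tau$ is finite, then $\sigma\ge c|\lambda_k|$ and $\sigma\ggg1/d$. By Lemmas~\ref{lem:bulk}(iii) and~\ref{lem:loo}, the Stieltjes transform of the spectral measure of $\hC/\sigma$ at $u_k$ converges to $\mathfrak m/(1-\tau\mathfrak m)$. By Stieltjes inversion, this measure converges weakly in probability to
\[
\mu_\tau=\frac{\sqrt{4-s^2}}{2\pi(1+\tau^2-\tau s)}1_{|s|<2}\,ds+(1-\tau^{-2})_+\,\delta_{\tau+1/\tau},
\]
where the atom is absent if $|\tau|\le1$. In that case the largest atom of the spectral measure tends to zero, which is the second claim.

Lemma~\ref{lem:bulk}(ii) gives $s_{d_1+1}(\hC)/\sigma\le2+\oP$. Part (iii) gives the reverse inequality, because $d_1=o(D)$. So for each $\eta>0$, with probability tending to one, $\hP$ retains all eigenvalues of modulus above $(2+\eta)\sigma$ and none of modulus below $(2-\eta)\sigma$. Since $\mu_\tau(\{\pm2\})=0$, we conclude that $\|\hP u_k\|^2\to\mu_\tau(|s|>2)=(1-\tau^{-2})_+$.
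\end{proof}

\subsection{Analysis of Outliers: Individual Eigenvectors}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Again let $\theta_k/\sigma\to\tau$. Theorem~\ref{thm:sub} covers $|\tau|\le1$. Replacing $g$ by $-g$ if necessary, we assume $\tau\in(1,\infty]$ and allow constants to depend on $\tau$.

\medskip\noindent\textbf{Step 1: Removing a window of spikes.}
Set $a=\theta_k$ and
\[
I=\{j:|\lambda_j|>L|\lambda_k|\},\qquad J=\{j:|\lambda_k|/L\le|\lambda_j|\le L|\lambda_k|\},\qquad H=(\hC-V_J)/a .
\]
Then $|J|\le kL^{1/\gamma}$. On an overwhelming event $\Omega$ we have $\|B\|\le a/L$, $\|W\|\le Ca$ and $\|H-(W+V_I)/a\|\le C/L$. We may also assume that $s_{|I|+1}(H)\le2/\tau+o(1)$ on $\Omega$. Indeed, if $I\supseteq I_0$, this is Lemma~\ref{lem:bulk}(ii). Otherwise $L|\lambda_k|>\sqrt\omega$, so $\omega\lll a$ and $s_{|I|+1}(H)\le\|W\|/a+C/L=o(1)$.

The $|I|$ nonzero eigenvalues of $V_I/a$ have modulus at least $cL$, and $p_+=\#\{j\in I:\theta_j>0\}$ of them are positive. By Weyl's inequality, on $\Omega$ the matrix $H$ has $p_+$ eigenvalues above $cL$ and $|I|-p_+$ below $-cL$. All the others have modulus at most $2/\tau+o(1)$.

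Let $\zeta_0=1+\tau^{-2}$, which exceeds $2/\tau$. Let $\mathcal I$ be the closed interval with center $\zeta_0$ and radius $(\zeta_0-2/\tau)/2$. Define
\[
G(\zeta)=(\zeta-H)^{-1},\qquad \Gamma_{ij}(\zeta)=A_i^\top G(\zeta)A_j\quad(i,j\in J).
\]
On $\Omega$, $\|G(\zeta)\|\le C$ whenever $\mathrm{Re}\,\zeta\in\mathcal I$.

If $\tau<\infty$, Lemmas~\ref{lem:bulk}(iii) and~\ref{lem:loo} show that the spectral measure of $H$ at $u_k$ tends to the semicircle law of radius $2/\tau$. If $\tau=\infty$, it tends to $\delta_0$, because \eqref{eq:orth} and Lemma~\ref{lem:bulk}(ii) give, with probability tending to one,
\begin{equation}\label{eq:Hu}
\|Hu_k\|\le(C\sigma+L^C/d)/a .
\end{equation}
Since $\mathcal I$ is separated from the spectrum, $\Gamma_{kk}$ and $\Gamma_{kk}'$ converge in probability, uniformly on $\mathcal I$, to $\Gamma_\infty(\zeta)=\tau\mathfrak m(\tau\zeta)$ and its derivative. For $\tau=\infty$ we read this as $1/\zeta$. The equation $\mathfrak m+1/\mathfrak m=\zeta$ gives
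\begin{equation}\label{eq:lim}
\Gamma_\infty(\zeta_0)=1,\qquad-\Gamma_\infty'(\zeta_0)=(1-\tau^{-2})^{-1}.
\end{equation}

\medskip\noindent\textbf{Step 2: The entries of $\Gamma$.}
We claim that with probability tending to one, for all $\zeta\in\mathcal I$ and all $i\ne j$ in $J$,
\begin{equation}\label{eq:ent}
|\Gamma_{ij}|\le L^CD^{-1/2},\qquad
|\Gamma_{jj}-\Gamma_{kk}|\le L^C\big(D^{-1/2}+\sqrt\omega\,|\lambda_j-\lambda_k|/a\big).
\end{equation}
On $\Omega$ the entries are $C$-Lipschitz in the strip $\mathrm{Re}\,\zeta\in\mathcal I$. Using a net of mesh $1/D$, it suffices to prove the corresponding $\prec$ bounds at a deterministic point of the strip with $\mathrm{Im}\,\zeta=1/D$. There $\|G\|\le D$ always, so $\|G\|\prec1$.

We first show that $F_\mu^\top GA_i\prec1$. Sample $\mu$ contributes $\epsilon_\mu(F_\mu F_\mu^\top-\Id)$ to $H$, where $\epsilon_\mu=y_\mu/(\sqrt2na)$. Since $a\ge\sigma$ for large $d$, we have $\epsilon_\mu(\|F_\mu\|^2+1)\prec\omega$. Hence the resolvent $G_\mu$ without this term also satisfies $\|G_\mu\|\prec1$. The resolvent identity gives
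\[
(1-\epsilon_\mu F_\mu^\top G_\mu F_\mu)\,F_\mu^\top GA_i=F_\mu^\top G_\mu A_i-\epsilon_\mu F_\mu^\top G_\mu GA_i .
\]
The right side is $O_\prec(1)$, by hypercontractivity and the independence of $G_\mu A_i$ and $x_\mu$. The first factor on the left has modulus at least $1/2$ on an overwhelming event. Thus $F_\mu^\top GA_i\prec1$.

For $l\in J$, the derivative of $H$ with respect to $A_l$ in a unit direction $e\in\R^D$ is
\[
\dot H=\frac{\sqrt2\lambda_l}{an}\sum_\mu g'(S_\lambda(h_\mu))\,h_{\mu,l}\langle e,F_\mu\rangle\cH_\mu-\frac{\theta_l}a(eA_l^\top+A_le^\top).
\]
Here $|\lambda_l|+|\theta_l|\le CLa$ and $n^{-1}\sum_\mu|\langle e,F_\mu\rangle|\le\|\widehat\Sigma\|^{1/2}$. By the previous paragraph, $\max_\mu|A_i^\top G\cH_\mu GA_j|\prec1$. So $\sup_e|A_i^\top G\dot HGA_j|\prec1$, and therefore $\|\nabla_{A_l}\Gamma_{ij}\|\prec1$ for all $i,j,l\in J$. Let $\E_{ll'}$ denote expectation over $A_l$ and $A_{l'}$ only. Then \eqref{eq:pisier} yields
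\[
\Gamma_{ij}-\E_{ll'}\Gamma_{ij}\prec D^{-1/2}\qquad(i,j,l,l'\in J).
\]
The matrix $H$ is unchanged under $A_i\mapsto-A_i$. Hence $\E_{ij}\Gamma_{ij}=0$ for $i\ne j$, which proves the first bound in \eqref{eq:ent}.

For the second, let $\widetilde H$ and $\widetilde G$ be obtained by exchanging $A_j$ and $A_k$. Then $\widetilde G$ has the law of $G$, and $\E_{jk}\Gamma_{jj}=\E_{jk}A_k^\top\widetilde GA_k$. The exchange leaves $V_{J^c}$ fixed, and its effect on $W$ is that of exchanging $\lambda_j$ and $\lambda_k$. Lemma~\ref{lem:lip} gives $\|\widetilde H-H\|\prec\sqrt\omega|\lambda_j-\lambda_k|/a$. The same bound then holds for
\[
\E_{jk}(\Gamma_{jj}-\Gamma_{kk})=\E_{jk}\,A_k^\top\widetilde G(\widetilde H-H)GA_k ,
\]
which completes the proof of \eqref{eq:ent}.

\medskip\noindent\textbf{Step 3: Counting eigenvalues.}
From now on we work on an event of probability tending to one. By Step 1, $-\Gamma'_{kk}\in[c,C]$ on $\mathcal I$, and $\Gamma_{kk}(\zeta_*)=1$ at a point $\zeta_*=\zeta_0+\oP$. Put
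\[
\zeta_\pm=\zeta_*\pm\frac1{kL},\qquad t_j=\theta_j/a,\qquad T=\mathrm{diag}(t_j)_{j\in J},\qquad \Lambda_j=\Gamma_{jj}-1/t_j .
\]
For $j\in J\setminus\{k\}$, Assumption~\ref{ass} gives
\[
|1-1/t_j|\ge c\,\frac{|\lambda_j-\lambda_k|}{|\lambda_j|}\ge c\,|1-(j/k)^\gamma|\ge c\min(1,|j-k|/k).
\]
The first inequality also gives $|\lambda_j-\lambda_k|/a\le CL|1-1/t_j|$. Now write $\Lambda_j=(1-1/t_j)+(\Gamma_{kk}-1)+(\Gamma_{jj}-\Gamma_{kk})$. By \eqref{eq:ent} and $k\lll\sqrt D$, uniformly on $[\zeta_-,\zeta_+]$,
\begin{equation}\label{eq:Lam}
\Lambda_j=(1+o(1))(1-1/t_j)\quad(j\ne k),\qquad \sum_{j\ne k}|\Lambda_j|^{-1}\le kL^C .
\end{equation}
Moreover, $\Lambda_k(\zeta_-)\ge c/(kL)$ and $\Lambda_k(\zeta_+)\le-c/(kL)$. At $\zeta_\pm$, multiply $\Gamma-T^{-1}$ on both sides by $\mathrm{diag}(|\Lambda_j|^{-1/2})$. The diagonal entries become $\pm1$, and the off-diagonal part has Frobenius norm at most $kL^C/\sqrt D=o(1)$. So $\Gamma-T^{-1}$ has the same inertia as $\mathrm{diag}(\Lambda_j)$ at both points.

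Let $\iota(\cdot)$ count positive eigenvalues, and let $A_J=[A_j]_{j\in J}$. Computing the inertia of
$\left(\begin{smallmatrix}H-\zeta&A_J\\A_J^\top&-T^{-1}\end{smallmatrix}\right)$
from each of its two Schur complements gives
\[
\iota(\hC/a-\zeta)+\#\{j\in J:t_j<0\}=p_++\iota(\Gamma-T^{-1}).
\]
For $j\neq k$, $\Lambda_j$ is positive exactly when $t_j<0$ or $t_j>1$. Hence the number of eigenvalues of $\hC/a$ above $\zeta_+$ is
\[
p_++\#\{j\in J:t_j>1\}=\#\{j\le d_1:\theta_j>\theta_k\},
\]
and the number above $\zeta_-$ is larger by one. Thus $(\zeta_-,\zeta_+]$ contains exactly one eigenvalue $\widehat\zeta$, counted with multiplicity, and its eigenvector is $\widehat u_k$. We have $\widehat\zeta=\zeta_0+\oP$, while $s_{d_1+1}(\hC)/a\le2/\tau+o(1)$ by Lemma~\ref{lem:bulk}(ii). Therefore $\hP\widehat u_k=\widehat u_k$.

\medskip\noindent\textbf{Step 4: The eigenvector.}
Evaluate everything at $\widehat\zeta$, and let $\beta=TA_J^\top\widehat u_k$. The eigenvalue equation gives $\widehat u_k=GA_J\beta$ and $(\Gamma-T^{-1})\beta=0$. By \eqref{eq:ent}, $|\Lambda_j\beta_j|\le L^CD^{-1/2}\|\beta\|_1$. Summing with \eqref{eq:Lam}, and absorbing the terms $j\neq k$ into the left side, we get $\sum_{j\ne k}|\beta_j|\le kL^CD^{-1/2}|\beta_k|$.

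Thus $\widehat u_k$ is proportional to $GA_k$ plus a vector of norm at most $kL^C/\sqrt D$. Since $\|GA_k\|^2=-\Gamma_{kk}'\ge c$, \eqref{eq:lim} gives
\[
\langle\widehat u_k,u_k\rangle^2=\frac{\Gamma_{kk}^2}{-\Gamma_{kk}'\|A_k\|^2}+o(1)=1-\tau^{-2}+\oP .
\]
For finite $\tau$, this already implies \eqref{eq:rate} with $C=2$. For $\tau=\infty$, use $\widehat\zeta Gu_k-u_k=GHu_k$. The sine of the angle between $\widehat u_k$ and $u_k$ is then at most $C\|Hu_k\|+kL^C/\sqrt D$, and \eqref{eq:Hu} gives \eqref{eq:rate}.
\end{proof}

\section{Derivation of the Rates}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $\sigma\ggg1/d$, so Theorem~\ref{thm:sub} applies to every sequence $k(d)$. By boundedness,
\[
\max_k\E\big|\,\|(\Id-\hP)u_k\|^2-\min(1,n_k/n)\big|\to0 .
\]
Integration by parts gives $\theta_k/\lambda_k=\nu+O(|\lambda_k|)$. Taking $k=d_1$ shows that $|\nu|\asymp1$, so $\ell\asymp\sigma\to0$.

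Let $E=\sum_k\min(\lambda_k^2,\ell^2)$ and fix $M>1$. If $|\lambda_k|\le M\ell$, then $n_k/n=(1+o(1))\ell^2/\lambda_k^2$ and $\lambda_k^2\le M^2\min(\lambda_k^2,\ell^2)$. These indices contribute $o(E)$ in $L^1$ to $\mathcal E(n)-E$. There are at most $k_*M^{-1/\gamma}$ other indices, and by \eqref{eq:crude} each contributes $O(\ell^2)$ with probability tending to one. If there are any, then $E\ge\lfloor k_*\rfloor\ell^2\ge k_*\ell^2/2$. Their total is therefore $O(M^{-1/\gamma}E)$. Letting $M\to\infty$ proves the first claim.

Finally, $E=\lfloor k_*\rfloor\ell^2+Z_\gamma^2\sum_{k_*<k\le d_1}k^{-2\gamma}$ and $\ell^2=Z_\gamma^2k_*^{-2\gamma}$. For $\gamma>1/2$ we have $k_*\to\infty$, and if $k_*=o(d_1)$ the second term is asymptotic to $k_*\ell^2/(2\gamma-1)$. For $\gamma<1/2$ we have $Z_\gamma^2\sim(1-2\gamma)d_1^{2\gamma-1}$. The two terms are then $(1-2\gamma)(k_*/d_1)^{1-2\gamma}$ and $1-(k_*/d_1)^{1-2\gamma}$, up to $o(1)$.
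\end{proof}

\section{Computations with Wiener Chaos}\label{app:chaos}

\subsection{Three moments}

\begin{lemma}\label{lem:mom}
Let $B_i=2^{-1/2}\E_x[h_i^2\cH]-A_iA_i^\top$. Then
\[
\|B_i\|\le C\alpha_i^2,\qquad \E_x[Y\cH]=\sqrt2\,q\,\Id,\qquad \|\E_x[Y(h_i^2-1)\cH]\|\prec1 .
\]
\end{lemma}

\begin{proof}
Let $\psi=\psi_v$ with $\|v\|=1$. All bounds below hold simultaneously for all such $v$. In terms of the joint cumulant in $x$,
\begin{equation}\label{eq:cum}
v^\top B_iv=\tfrac12\mathrm{cum}(h_i,h_i,\psi,\psi).
\end{equation}
We bound it by contractions, as in \citet{nr}. By the diagram formula \citep{pt}, it is a finite linear combination, with coefficients depending only on $q$, of full contractions of $A_i,A_i,v,v$ along connected loopless $q$-regular multigraphs on four vertices. In such a graph, disjoint pairs of vertices are joined by equally many edges. By connectedness, some copy of $A_i$ is joined to some copy of $v$ by $r$ edges with $1\le r<q$, and so are the other two copies. The term is then an inner product of two index permutations of $A_i\otimes_rv$. Its modulus is at most $\alpha_i^2$ by Lemma~\ref{lem:her}(iv).

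For the other claims we use $\E_x[Y\varphi]=\E_x[x\cdot\nabla\varphi]$ and $x\cdot\nabla\psi=q\psi+\Delta\psi$, where $\Delta$ is the Laplacian. Since $\Delta\psi$ has degree $q-2$, it is orthogonal to $\psi$. Hence $\E_x[Y\psi^2]=2q$, which is the second claim. Likewise,
\[
\tfrac12\E_x[Y(h_i^2-1)(\psi^2-1)]=\E_x[h_i(qh_i+\Delta h_i)(\psi^2-1)]+q\E_x[(h_i^2-1)\psi^2]+\E_x[(h_i^2-1)\psi\Delta\psi].
\]
Up to a constant, the map $v\mapsto\Delta\psi_v$ takes the trace over two indices. It has norm at most $C\sqrt d$ and rank at most $d^{q-2}$. Consequently $\E_A\|\Delta h_i\|_{L^2_x}^2\le Cd^{q-1}/D$, and the first two terms are $O_\prec(1)$.

In the last term, $\psi\Delta\psi$ has degree at most $2q-2$ and $L^2_x$ norm at most $C\sqrt d$. By \eqref{eq:prod}, the projection of $h_i^2-1$ on polynomials of that degree has norm at most $|\|A_i\|^2-1|+C\alpha_i\|A_i\|\prec d^{-1/2}$. So this term is $O_\prec(1)$ too.
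\end{proof}

\subsection{Proof of Lemma~\ref{lem:pop}}

For fixed $x$, the vector $\xi=h/\sqrt\rho$ is standard Gaussian as a function of $A$, and
\begin{equation}\label{eq:S}
S_w(h)=\rho S_w(\xi)+2^{-1/2}(\rho-1)\sum_iw_i\prec1 .
\end{equation}
Write $\vartheta_i=\theta_i(f,w)$ and $M=\E_x[f(S_w(h))\cH]-\sum_i\vartheta_iA_iA_i^\top$.

\medskip\noindent\textbf{Step 1: Reduction to expectations.}
For unit vectors $v$ and $e$, the derivative of $v^\top Mv$ with respect to $A_i$ in direction $e$ is
\[
w_i\E_x[f'(S_w(h))h_i\psi_e(\psi_v^2-1)]-2\vartheta_i\langle A_i,v\rangle\langle e,v\rangle .
\]
Its modulus is at most $|w_i|Q$, where $Q=C\max_i(\|f'(S_w(h))h_i\|_{L^2_x}+\|A_i\|)\prec1$. Thus the gradient of $A\mapsto\|M\|$ has norm at most $4Q$, and \eqref{eq:pisier} gives $\|M\|-\E\|M\|\prec D^{-1/2}$. The same argument applies to $\E_xf(S_w(h))$. It remains to bound $\E\|M\|$ and to compute $\E f(S_w(h))$.

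\medskip\noindent\textbf{Step 2: Expansion in the teacher.}
The function $f(S_w(\sqrt\rho\,\xi))$ is even in each $\xi_i$. Its Hermite expansion in $\xi$ therefore reads
\[
f(S_w(h))=c_0(\rho)+2^{-1/2}\sum_ic_i(\rho)(h_i^2-\rho)+r(x),
\]
where $r(x)$ contains only terms of degree at least four, and
\[
c_0(\rho)=\E_\xi f(S_w(\sqrt\rho\,\xi)),\qquad c_i(\rho)=w_i\E_\xi[f'(S_w(\sqrt\rho\,\xi))\xi_i^2].
\]
Let $x'$ be an independent input, and mark its quantities by primes. Given $x$ and $x'$, the pairs $(\xi_i,\xi_i')$ are independent and Gaussian, with correlation $t=\langle F,F'\rangle/(\|F\|\|F'\|)$. Hermite polynomials of total degree $j$ then have correlation $t^j$ if they have the same multi-index, and zero otherwise. Hence
\[
|\E_A[r(x)r(x')]|\le t^4\|r(x)\|_{L^2_A}\|r(x')\|_{L^2_A}.
\]
Since $\E\langle F,F'\rangle^2=D$, we have $t\prec D^{-1/2}$ and $2\langle\cH,\cH'\rangle=\langle F,F'\rangle^2-\|F\|^2-\|F'\|^2+D\prec D$. Also $\|r(x)\|_{L^2_A}\prec1$ by \eqref{eq:S}. It follows that
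\begin{equation}\label{eq:rem}
\E_A\|\E_x[r\cH]\|_F^2=\E_{x,x'}\big[\E_A[r(x)r(x')]\,\langle\cH,\cH'\rangle\big]\prec1/D .
\end{equation}

\medskip\noindent\textbf{Step 3: The terms of degree zero and two.}
Put $w_0=1$. By \eqref{eq:S}, the first two derivatives of $c_i$ at $\rho$ are bounded by $|w_i|L^C(1+\rho)^C$ for all $i\ge0$. Lemma~\ref{lem:her}(i) then gives
\[
c_i(\rho)=c_i(1)+c_i'(1)\,qY/d+O_\prec(|w_i|/d).
\]
In particular $\E f(S_w(h))=c_0(1)+O_\prec(1/d)$, which proves the second assertion of the lemma. Since $\E_x\cH=0$, Lemmas~\ref{lem:mom} and~\ref{lem:her} give $\|\E_x[c_0(\rho)\cH]\|\prec1/d$ and $\|\E_x[\rho\cH]\|\prec1/d$.

For $i\ge1$ we have $c_i(1)=\vartheta_i$. The same two lemmas, together with $Y(\rho-1)\prec1$, show that
\[
M_i=2^{-1/2}\E_x[c_i(\rho)(h_i^2-\rho)\cH]-\vartheta_i(A_iA_i^\top-\Id/D)
\]
satisfies $\|M_i\|\prec|w_i|/d$. Each $M_i$ is centered and depends only on $A_i$, so \eqref{eq:ros} gives $\|\sum_iM_i\|\prec1/d$. Finally,
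\[
M=\E_x[c_0(\rho)\cH]+\sum_iM_i-\frac1D\sum_i\vartheta_i\,\Id+\E_x[r\cH],
\]
and $|\sum_i\vartheta_i|\le C\sqrt{d_1}\le C\sqrt D$. With \eqref{eq:rem}, this gives $\E\|M\|\prec1/d$. \qed

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:read}}

Let $\nu_i=\E[g'(S)\xi_i^2]$ and $\nu_{ij}=\E[g'(S)\xi_i^2\xi_j^2]$ for $i\ne j$. The rotation field $\xi_i\partial_j-\xi_j\partial_i$ is antisymmetric for the Gaussian measure. It maps $\xi_i\xi_j$ to $\xi_i^2-\xi_j^2$, and $S$ to $\sqrt2(\lambda_j-\lambda_i)\xi_i\xi_j$. Therefore
\[
\theta_i=\lambda_i\nu_i,\qquad\theta_i-\theta_j=2^{-1/2}\E[g(S)(\xi_i^2-\xi_j^2)]=(\lambda_i-\lambda_j)\nu_{ij}.
\]
We must bound $|\nu_i|$ and $|\nu_{ij}|$ from below.

(a) Here $\max_i|\lambda_i|\to0$. Deleting the terms $i,j$ changes $S$ by $o(1)$ in every $L^p$. What remains is independent of $(\xi_i,\xi_j)$ and asymptotically standard normal, with bounded moments. So $\nu_i$ and $\nu_{ij}$ converge uniformly to $\E g'(\xi_1)$.

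(b) By the Cauchy--Schwarz and Chebyshev inequalities, $\E[\xi_i^2\xi_j^21_{|S|>6}]\le1/2$, and likewise with $\xi_i^2$ alone. Hence $\nu_i,\nu_{ij}\ge\frac12\min_{[-6,6]}g'$.

(c) Here $S$ converges in every $L^p$, so $\nu_i$ and $\nu_{ij}$ converge uniformly as $d\to\infty$. Integration by parts gives $\nu_{ij}-\nu_i=O(j^{-\gamma})$ and $\nu_i-\nu=O(i^{-\gamma})$. The set of limits therefore has countable closure. Replacing $g(s)$ by $g(s)+ts$ translates this closed set by $t$, and the translate avoids zero for all but countably many $t$. \qed

\subsection{Proof of Theorem~\ref{thm:lim}}

For part (i) we have $\theta_i=\lambda_i$ and $B=\sum_i\lambda_iB_i$, with $B_i$ as in Lemma~\ref{lem:mom}. The $B_i$ are independent and identically distributed, and $\E\|B_i\|^4\le Cd^{-4}$. Also $\|N\|\prec\sigma\lll|\lambda_k|$.

\medskip\noindent\textbf{Part (i) for $q\ge3$: the bulk is shifted.}
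The matrix $\E B_1$ commutes with the action of $O(d)$. The traceless symmetric tensors form an irreducible subspace of codimension $O(d^{q-2})$, so the compression of $\E B_1$ to it is a scalar $b_1$. By Lemma~\ref{lem:her}(i),
\[
\tr\E B_1=\tfrac12\Var\rho-1/D=(q^2+o(1))/d .
\]
As $\|\E B_1\|\le C/d$, it follows that $b_1=(q^2+o(1))/d$. Next, $\E_A[(h_1^2-\rho)(h_1'^2-\rho')]=2\langle F,F'\rangle^2/D^2$. Computing as in \eqref{eq:rem} gives $\E\|B_1-\E B_1\|_F^2\prec1$.

By symmetry and the Paley--Zygmund inequality, with probability at least $c$ the signs satisfy $z_k\sum_{i\ne k}\lambda_i\le-1/2$ and $|\sum_i\lambda_i|\le L$. Fix such signs and put $b=b_1\sum_i\lambda_i$. Then $b\lambda_k<0$ and $|b|\ge c/d\ggg|\lambda_k|$. In the decomposition
\[
\hC-b=V+(\E B-b)+(B-\E B)+N,
\]
the first two terms have rank $o(D)$, and $\E\tr(B-\E B)^2\prec1/D\lll\lambda_k^2$. Hence the empirical spectral distribution of $(\hC-b)/|\lambda_k|$ tends to $\delta_0$. By Lemma~\ref{lem:loo}, its spectral measure at $u_k$ tends to $\delta_{z_k}$.

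So $u_k$ is carried, up to mass $\oP$, by eigenvalues of modulus at most $|b|-\frac34|\lambda_k|$. On the other hand, with probability tending to one, more than $d_1$ eigenvalues have modulus at least $|b|-\frac14|\lambda_k|$. Thus $\|\hP u_k\|=\oP$ for these signs.

\medskip\noindent\textbf{Part (i) for $q=2$: the bulk keeps a positive width.}
Now $A_1$ and $v$ are symmetric $d\times d$ matrices, and $\psi_v=(x^\top vx-\Tr v)/\sqrt2$. The cumulant formula for Gaussian quadratic forms turns \eqref{eq:cum} into
\[
\langle v,B_1v\rangle=4\Tr(A_1^2v^2)+2\Tr(A_1vA_1v).
\]
If $a_1,\dots,a_d$ are the eigenvalues of the GOE matrix $\sqrt dA_1$, those of $dB_1$ are $2(a_i^2+a_ia_j+a_j^2)$ for $i\le j$. For independent standard semicircular variables $s,t$, the variance of $2(s^2+st+t^2)$ is $12$.

Let $\mu$ be the empirical spectral distribution of $dB$. Averaging over the signs removes the cross terms, so Wigner's theorem gives
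\[
\E\Var(\mu)=d^2\,\E[\tr B_1^2-(\tr B_1)^2]\to12,\qquad \E\int s^4\,d\mu(s)\le3d^4\E\|B_1\|^4\le C .
\]
Note that $\Var(\mu)^2\le\int s^4d\mu$. By the Paley--Zygmund and Markov inequalities, with probability bounded below, $\mu$ lies in the set $\mathcal K$ of probability measures with variance at least $6$ and fourth moment at most a constant $C'$.

Put $\chi(\mu)=\int\frac{s+\mathrm i}{s-\mathrm i}\,d\mu(s)$. The integrand maps $\R$ injectively into the unit circle, so $|\chi|<1$ except at Dirac masses. The set $\mathcal K$ is weakly compact and contains no Dirac mass. Hence $|\chi|\le1-4c$ on $\mathcal K$, for some $c>0$.

Let $\mu_k$ be the spectral measure of $d\hC$ at $u_k$. Apply Lemma~\ref{lem:loo} with $a=1/d$, $b=0$ and $\zeta=\mathrm i$. Since $d\lambda_k\to0$, $d\|N\|=\oP$ and $V$ has rank $o(D)$, we get $\chi(\mu_k)=\chi(\mu)+\oP$. An atom of mass $p$ forces $|\chi(\mu_k)|\ge2p-1$. So with probability bounded below, all atoms of $\mu_k$ have mass at most $1-c$.

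\medskip\noindent\textbf{Part (ii).}
Fix an integer $M$ and condition on the signs. Let $J=\{k-M<j\le k:z_j=z_k\}$ and $\widetilde A_j=|\lambda_j/\lambda_k|^{1/2}A_j$ for $j\in J$. The data depend on these vectors only through $\sum_{j\in J}\widetilde A_j\widetilde A_j^\top$.

Their covariances are $(1+O(M/k))\Id/D$. The Kullback--Leibler divergence between their joint law and that of independent $\mathcal N(0,\Id/D)$ vectors is therefore $O(M^3D/k^2)=o(1)$. By Pinsker's inequality, we may use the latter law at a cost $o(1)$. Under it the directions $(u_j)_{j\in J}$ are exchangeable given the data, so
\[
\E\langle v,u_k\rangle^2\le\frac1{|J|}\,\E\Big\|\sum_{j\in J}u_ju_j^\top\Big\|+o(1)=\frac1{|J|}+o(1).
\]
Averaging over the signs gives $\E|J|^{-1}\le2/M$. Since $M$ is arbitrary, the claim follows. \qed

\end{document}
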